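# Powers of the Dagum correlation function: a phase transition in the dimension

Claude

*Autonomous unpublished manuscript*

A radial function that is not positive definite may become so when it is raised to a power. In this paper, we consider the Dagum function

$$\rho(x)=1-\left(\frac{x^\beta}{1+x^\beta}\right)^\gamma,\qquad x\ge0,\ \beta,\gamma>0,\ \beta\gamma<1,$$

and determine how the exponent $\lambda$ needed to make $\rho(\|\mathbf x\|^2)^\lambda$ positive definite on $\mathbb R^d$ grows with $d$. For $1<\beta<2$, there is a critical curve $\gamma=g(\beta)$, defined by an elementary inequality. The exponent is bounded below this curve, asymptotic to $C_\beta\sqrt d$ on it, and of order $d$ above it. It is also of order $d$ when $\beta\ge2$. We identify $C_\beta$ and give one asymptotic formula for the whole transition. For $\alpha>0$ and $1<\beta<2$, we also show that an explicit trigonometric inequality decides whether some power of $1/(x^\alpha(1+x^\beta))$ is completely monotonic.

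## 1. Introduction

By a theorem of Schoenberg [14], a continuous function $F$ on $[0,\infty[$ is completely monotonic if and only if $F(\|\mathbf x\|^2)$ is positive definite on every $\mathbb R^d$. Other functions can serve as correlation functions in low dimensions at best, and a classical remedy is to take a power. For instance, $(1-\|\mathbf x\|)_+^\lambda$ is positive definite on $\mathbb R^d$ precisely when $\lambda\ge(d+1)/2$ ([1, 9]).

The Dagum function

$$\rho(x)=\rho(\beta,\gamma)(x)=1-\left(\frac{x^\beta}{1+x^\beta}\right)^\gamma \tag{1.1}$$

was proposed as a correlation model in [12], and its spectral density is studied in [6]. Berg, Mateu and Porcu [2] gave necessary conditions and sufficient conditions for its complete monotonicity. Their tool was the family

$$f_{\alpha,\beta}(x)=\frac1{x^\alpha(1+x^\beta)}.\tag{1.2}$$

For $1\le\beta\le2$, they found functions $c$ and $l$ such that $f_{\alpha,\beta}$ is completely monotonic exactly when $\alpha\ge c(\beta)$, while *all* its positive powers are so exactly when $\alpha\ge l(\beta)$.

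We ask when *some* power of (1.1) or (1.2) is completely monotonic. When no power of (1.1) is, we ask how large a power is needed in dimension $d$. Taking a power of $\rho$ keeps the order of $1-\rho$ at the origin, and so keeps the roughness of the model.

The answer is governed by the *ridge inequality*

$$|\rho(x+\mathrm iy)|\le\rho(x),\qquad x>0.\tag{1.3}$$

Let $\beta\gamma<1$. If (1.3) is strict for $y\ne0$, then all large powers are completely monotonic. If it fails, then the exponent needed on $\mathbb R^d$ is of order $d$. If it holds with equality at a non-real point, then the exponent is asymptotic to a constant times $\sqrt d$. This last case occurs along a continuous curve in the parameter plane. The precise statement is Theorem 5, and Theorem 4 describes the passage from one regime to another. For (1.2), we obtain an explicit third threshold $h(\beta)<c(\beta)$ when $1<\beta<2$. It gives the asymptotic slope of the boundary of non-negativity of the three-parameter Mittag-Leffler function, for which Wang [15] gave bounds of different slopes.

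Ridge functions are classical; see [10]. The closest earlier work concerns polynomials. De Angelis [5] characterized those whose large powers have positive coefficients by the inequality $|f(z)|<f(|z|)$ for $z\notin[0,\infty[$, together with conditions on the extreme coefficients. See also [3, 4], and [11] for non-negative coefficients. Our treatment of the strict case adapts the saddle point method of these papers to Laplace transforms. They do not involve a dimension, and we know of no earlier instance of the $\sqrt d$ regime.

Section 2 collects facts about positive definite functions, and Section 3 constructs the critical curve. In Section 4, we invert the Laplace transform of a large power and treat the family (1.2). Section 5 contains the main results, and Section 6 compares the Dagum model with two others.

## 2. Families of positive definite functions

Let $\mathcal C$ denote the completely monotonic functions on $]0,\infty[$, and $\mathcal L$ the positive functions all of whose positive powers belong to $\mathcal C$. By Bernstein's theorem, $F\in\mathcal C$ is the Laplace transform of a positive measure. Hence $|F(x+\mathrm iy)|\le F(x)$, with strict inequality for $y\ne0$ if the measure is non-zero and has a density. From Theorems 2, 3 and 6 of [2], we have

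$$f_{\beta/2,\beta}\in\mathcal C,\qquad f_{\beta,\beta}(x)=f_{2,2}(x^{\beta/2})\in\mathcal L,\qquad1<\beta\le2.\tag{2.1}$$

Let $\mathcal P_d$ be the set of continuous $F$ on $[0,\infty[$ such that $F(\|\mathbf x\|^2)$ is positive definite on $\mathbb R^d$, and put $\mathcal P_\infty=\bigcap_d\mathcal P_d$. These sets decrease with $d$ and are closed under products and scale mixtures.

**Definition 1.** *For $1\le d\le\infty$, the critical exponents of $\rho$ are*

$$\underline N_d=\inf\{\lambda>0\mid\rho^\lambda\in\mathcal P_d\},\qquad\overline N_d=\inf\{\Lambda>0\mid\rho^\lambda\in\mathcal P_d\text{ for all }\lambda\ge\Lambda\}.$$

Clearly, $\underline N_d\le\overline N_d$. If $\beta\gamma>1$, then $1-\rho(r^2)^\lambda=o(r^2)$ as $r\to0$, so both exponents are infinite.

For $d<\infty$, put $m=d/2$ and $S=\|X\|^2/d$, where $X$ is a standard Gaussian vector in $\mathbb R^d$. Thus $S$ is gamma distributed with shape and rate $m$. For $d=\infty$, put $S=1$. The following criterion is known, and the averaging goes back to [14].

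**Lemma 1.** *A bounded continuous $F$ belongs to $\mathcal P_d$ if and only if $G(x)=\mathbb EF(xS)$ belongs to $\mathcal C$.*

**Proof.** The case $d=\infty$ is Schoenberg's theorem. If $d<\infty$ and $F(\|\mathbf x\|^2)$ is the Fourier transform of a finite positive measure $\mu$, then

$$G(x)=\int e^{-x\|\xi\|^2/(2d)}\,\mathrm d\mu(\xi)\in\mathcal C.\tag{2.2}$$

Conversely, a bounded $G\in\mathcal C$ has the form (2.2) with $\mu$ rotation invariant, so it is the average of some $F_1\in\mathcal P_d$. Since $x^mG(x)$ is a constant times the Laplace transform of $u^{m-1}F(u)$ at $m/x$, we get $F=F_1$. $\square$

We also need an upper bound in the Kuttner–Golubov problem (cf. [7, 8, 9]). We include a proof because the dependence on $d$ matters to us.

**Lemma 2.** *Let $d$ be odd, let $a\ge0$ be an integer, and put $p=(2a+1)/(2a+2)$ and $k=2a+(d+1)/2$. Then $(1-u^p)_+^k\in\mathcal P_d$.*

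**Proof.** Let $W(\|\mathbf x\|^2)$ be the convolution square of $(1-\|\mathbf x\|^2)_+^a$ on $\mathbb R^d$. Then $W\in\mathcal P_d$, and its spectral density is proportional to $\|\xi\|^{-2\nu}J_\nu(\|\xi\|)^2$, where $\nu=m+a$. We take Mellin transforms in (2.2) and use the formula ([16], §13.41)

$$\int_0^\infty J_\nu(t)^2\,t^{-2\sigma}\,\mathrm dt=\frac{\Gamma(\sigma)\Gamma(\nu+\frac12-\sigma)}{2\sqrt\pi\,\Gamma(\sigma+\frac12)\Gamma(\nu+\frac12+\sigma)},\qquad0<\sigma<\nu+\tfrac12.$$

Since $\mathbb ES^{-s}=m^s\Gamma(m-s)/\Gamma(m)$, this gives, for $0<s<m$,

$$\int_0^\infty u^{s-1}W(4u)\,\mathrm du=C\,\frac{\Gamma(s)\Gamma(s+a+\frac12)}{\Gamma(s+a+1)\Gamma(s+m+2a+1)}=\frac C{\prod_{j=0}^k(s+e_j)},$$

where $C>0$, $e_j=j$ for $j\le a$, and $e_j=j-\frac12$ for $j>a$. The Mellin transform of $(1-u^p)_+^k$ is a positive multiple of $1/\prod_{j=0}^k(s+pj)$. Now $e_j\ge pj$, so for $j\geq1$ the quotient $(s+e_j)/(s+pj)$ is the moment of order $s$ of the finite positive measure $\delta_1+(e_j-pj)t^{pj-1}\mathrm dt$ on $]0,1]$. Hence $(1-u^p)_+^k$ is a scale mixture of $W$. $\square$

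## 3. The ridge property and the critical curve

Put $\varepsilon=\beta\gamma$ and assume that $\varepsilon\le1$. The formula $\rho(z)=1-z^\varepsilon(1+z^\beta)^{-\gamma}$ extends $\rho$ to the sector

$$\Sigma=\{z\neq0:|\arg z|<\min(\pi,\pi/\beta)\}.$$

If $\Im z>0$, then $0<\arg(1-\rho(z))<\varepsilon\arg z$, so $\Im\rho(z)<0$. For $\beta\le1$, this shows that $\rho$ is a Stieltjes function, and hence that $\rho\in\mathcal L$ ([13]; [2], Section 2). From now on, we assume that $\beta\ge1$.

The function $\phi=-\log\rho$ is holomorphic in $\Sigma$, and

$$\phi'(z)=\frac{\varepsilon z^{\varepsilon-1}}{(1+z^\beta)^{\gamma+1}\rho(z)},\qquad
\phi(z)=\begin{cases}z^\varepsilon+O(|z|^{2\varepsilon}),&z\to0,\\ \beta\log z-\log\gamma+O(|z|^{-\beta}),&z\to\infty.\end{cases}\tag{3.1}$$

With $w(z)=\min(|z|^\varepsilon,1)$, it follows that

$$x\phi'(x)\asymp w(x)\quad(x>0),\qquad|z^j\phi^{(j)}(z)|\le C_jw(z)\quad(j\ge1),\tag{3.2}$$

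the latter on every closed subsector of $\Sigma$. These estimates are locally uniform in $(\beta,\gamma)$. The letters $c$ and $C$ denote positive constants, and we write $z=x+\mathrm iy$.

**Definition 2.** *For $z\in\Sigma$ with $x>0$, let $D(z)=\Re\phi(z)-\phi(x)$. We say that $\rho$ has the ridge property if $D\ge0$. In that case, the zeros of $D$ with $y>0$ are called contact points, and $Z$ denotes the set of them. The ridge property is strict if $Z=\emptyset$.*

**Lemma 3.** *Suppose that $\rho$ has the ridge property. Then:*

(i) *$\beta<2$;*

(ii) *$\phi''<0$ on $]0,\infty[$;*

(iii) *if $\beta>1$, then $\varepsilon<1$;*

(iv) *if $\varepsilon<1$, then $\Re\phi(\mathrm iy)>0$ for $y\ne0$.*

**Proof.** Statement (i) holds because $|\rho(z)|\to\infty$ as $z\to e^{\mathrm i\pi/\beta}$.

Letting $y\to0$ in $D\ge0$ gives $\phi''\le0$. If $\phi''(x_0)=0$, let $a(z-x_0)^k$, $k\ge3$, be the first non-zero Taylor term after the linear one. Then

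$$D(x_0+re^{\mathrm i\theta})=ar^k(\cos k\theta-\cos^k\theta)+O(r^{k+1}).$$

The leading term has opposite signs at $\theta=\pi/k$ and $\theta=2\pi/k$, which is impossible. This proves (ii).

If $\varepsilon=1<\beta$, then $\phi''(0+)=1$, so (iii) follows from (ii). Finally, for fixed $y\neq 0$ and small $x$, we have $\Re\phi(\mathrm iy)\ge\Re\phi(x+\mathrm iy)-Cx\ge\phi(x)-Cx>0$, which is (iv). $\square$

We need a quantitative ridge inequality that survives perturbations. Suppose that $\rho$ has the ridge property and that $\varepsilon<1$, and fix $\theta\in\,]\pi/2,\pi/\beta[$. Let $\psi_n$ be holomorphic for $|\arg z|<\theta$ and real on $]0,\infty[$. We say that $\psi_n$ *approximates* $\phi$ if

$$\psi_n(z)=\phi_n(z)+o(1)\,w_n(z)\qquad\text{uniformly for }|\arg z|<\theta,$$

where $\phi_n,w_n,\varepsilon_n$ correspond to parameters $(\beta_n,\gamma_n)\to(\beta,\gamma)$ with $\beta_n\ge1$. By Cauchy's inequalities, (3.2) then holds for $\psi_n$ and $w_n$ on closed subsectors, uniformly for large $n$. We write $D_n(z)=\Re\psi_n(z)-\psi_n(x)$.

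**Lemma 4.** *In this situation, $Z$ is compact. For every open set $U\supset Z$, there is $c>0$ such that, for all large $n$,*

$$D_n(z)\ge c\,w_n(x)\log(1+y^2/x^2),\qquad x>0,\ y\ge0,\ z\notin U.\tag{3.3}$$

**Proof.** Put $u=y/x$. If $E$ is holomorphic in the right half-plane and real on the real axis, then Taylor's formula and Cauchy's inequalities give

$$|\Re E(z)-E(x)|\le Cu^2\sup_{|\zeta-x|\le3x/4}|E(\zeta)|,\qquad u\le\tfrac12.\tag{3.4}$$

Let $\delta>0$ be small. We consider four regions.

*The region $|z|\le r$.* For small $r$ and large $n$, we have $|\psi_n(\zeta)-\zeta^{\varepsilon_n}|\le\delta|\zeta|^{\varepsilon_n}$ when $|\zeta|\le2r$. For $0<p<1$,

$$\frac{\mathrm d}{\mathrm du}\Re(1+\mathrm iu)^p=p(1+u^2)^{(p-1)/2}\sin((1-p)\arctan u).\tag{3.5}$$

Hence $\Re z^{\varepsilon_n}-x^{\varepsilon_n}\ge cx^{\varepsilon_n}\min(u^2,u^{\varepsilon_n})$. By (3.4) for $u\le\frac12$, and directly for $u>\frac12$, the remainder contributes at most $C\delta x^{\varepsilon_n}\min(u^2,u^{\varepsilon_n})$. This gives (3.3).

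*The region $x\ge R$.* For large $R$ and $n$, we have $|\psi_n(\zeta)-\beta_n\log\zeta+\log\gamma_n|\le\delta$ when $|\zeta|\ge R/4$. In the same way, $D_n\ge\frac12\log(1+u^2)-C\delta\min(u^2,1)$.

*The region $x\le R$, $y\ge R'$.* Here $D_n\ge\log|z|-C$, whereas $w_n(x)\log(1+u^2)\le2\log|z|+C$. So (3.3) holds if $R'$ is large.

*The remaining region.* Its closure is a compact subset of the sector. On it, $D_n\to D$ uniformly, and $D$ extends to $x=0$ with positive values by Lemma 3(iv). Near the real axis, $\partial_y^2D_n=-\Re\psi_n''\ge c$ by Lemma 3(ii), so $D_n\ge cy^2/2$. Away from the real axis and from $U$, we have $D\ge c$, while $w_n(x)\log(1+u^2)$ is bounded. This proves (3.3).

For $\psi_n=\phi$, these estimates confine $Z$ to a compact subset of the open quadrant, so $Z$ is compact. $\square$

**Theorem 1.** *There is a continuous, strictly decreasing function $g$ on $]1,2[$, with $g(1+)=1$, $g(2-)=0$ and*

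$$\frac{2-\beta}{4\beta}\le g(\beta)<\frac1\beta,$$

*such that the following holds for $1<\beta<2$ and $\beta\gamma\le1$. The function $\rho(\beta,\gamma)$ has the ridge property if and only if $\gamma\le g(\beta)$, and the property is strict if and only if $\gamma<g(\beta)$.*

**Proof.** The ridge property is a closed condition on $(\beta,\gamma)$. The strict property is an open condition in the range $\varepsilon<1$, by Lemma 4 with $\psi_n=\phi_n$ and $U=\emptyset$.

For $0<p<1$, the function $\rho(\beta,p\gamma)=1-(1-\rho)^p$ is a power series in $\rho$ with positive coefficients, and $\rho(z)$ is not real when $y\ne0$. Hence the ridge property at $(\beta,\gamma)$ implies the strict property at $(\beta,p\gamma)$. It also implies the strict property at $(p\beta,\gamma)$, because $\rho(p\beta,\gamma)(z)=\rho(z^p)$ and $\Re z^p>x^p$ by (3.5).

If $\gamma\le(2-\beta)/(4\beta)$, then (2.1) gives

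$$-\rho'(x)=\varepsilon\,x^{-(1-\beta/2-2\beta\gamma)}f_{\beta/2,\beta}(x)f_{\beta,\beta}(x)^\gamma\in\mathcal C,$$

so $\rho\in\mathcal C$ has the ridge property. Let $g(\beta)$ be the largest $\gamma\le1/\beta$ with this property. By Lemma 3(iii), $g(\beta)<1/\beta$, and by openness the property is not strict at $g(\beta)$.

Closedness makes $g$ upper semi-continuous, and openness makes it lower semi-continuous. The comparison with $(p\beta,\gamma)$ shows that it is strictly decreasing. Closedness and Lemma 3(i) give $g(2-)=0$. Finally, $\rho(1,1)\in\mathcal C$, so the property is strict at $(1,\gamma)$ for every $\gamma<1$, and openness gives $g(1+)=1$. $\square$

**Lemma 5.** *Let $1<\beta<2$ and $\gamma=g(\beta)$. Each vertical line contains at most one contact point. At a contact point $z$,*

$$\phi'(z)=\phi'(x),\qquad\Re\phi''(z)<0,\qquad|\phi''(z)|\le|\phi''(x)|,\qquad\partial_\gamma D(z)<0.$$

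**Proof.** The function

$$P(z)=\varepsilon/\phi'(z)=z(1+z^\beta)\big((1+z^{-\beta})^\gamma-1\big)$$

is continuous on the closure of $\Sigma$ and vanishes at $0$ and $e^{\pm\mathrm i\pi/\beta}$. We follow it along the boundary of $\Sigma\cap\{|z|<R\}$, with $R$ large. On the circular arc, $\arg P$ increases from $-\pi/\beta$ to $\pi/\beta$, since $P\sim\gamma z$ and $zP'/P\to1$. At $z=re^{\mathrm i\pi/\beta}$, we have $\arg P=\pi/\beta$ if $r>1$. If $r<1$, then

$$\Im P=r(1-r^\beta)\left[(r^{-\beta}-1)^\gamma\sin\left(\frac\pi\beta-\pi\gamma\right)-\sin\frac\pi\beta\right],$$

which vanishes exactly once. The lower edge is symmetric.

The image curve therefore meets $]0,\infty[$ at most three times. By the argument principle, $P$ takes each positive value off the curve at most three times, counting multiplicity. By Rouché's theorem, the same bound holds for the finitely many positive values on the curve. Non-real solutions come in conjugate pairs. Hence, for $\tau>0$, the equation $\phi'(z)=\tau$ has at most one solution in $\Sigma$ with $y>0$, and this solution is simple.

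At a contact point, $\nabla D=0$, which means that $\phi'(z)=\phi'(x)$. This gives the uniqueness on vertical lines and shows that $\phi''(z)\ne0$. The Hessian determinant of $D$ equals $\phi''(x)\Re\phi''(z)-|\phi''(z)|^2$ and is non-negative. Since $\phi''(x)<0$, the two statements on $\phi''(z)$ follow.

Finally, $\gamma\,\partial_\gamma\phi=(1-\rho)\log(1-\rho)/\rho$, so

$$\gamma\,\partial_\gamma D(z)=\sum_{k\ge1}\frac{\Re[\rho(z)^k]-\rho(x)^k}{k(k+1)}<0,$$

because $|\rho(z)|=\rho(x)$ and $\rho(z)$ is not real. $\square$

On the non-empty compact set $Z$ belonging to $\gamma=g(\beta)$, we can thus define the continuous functions

$$A(z)=y^2\phi'(x)^2>0,\qquad B(z)=-\partial_\gamma D(z)>0,\qquad K(z)=2\left|\frac{\phi''(x)}{\phi''(z)}\right|^{1/2}\ge2.\tag{3.6}$$

## 4. Large powers and the auxiliary family

The next lemma shows that, for large powers, the contact points are the only obstruction to complete monotonicity.

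**Lemma 6.** *Let $1<\beta<2$ and $\gamma\le g(\beta)$. Let $\psi_n$ approximate $\phi$, let $\lambda_n\to\infty$, and put $G_n=e^{-\lambda_n\psi_n}$.*

(i) *If $G_n\notin\mathcal C$ for all $n$, then $Z\ne\emptyset$ and, along a subsequence, there are points $z_n\to z_0\in Z$ with $\limsup\lambda_nD_n(z_n)\le\log K(z_0)$.*

(ii) *Let $z_0\in Z$. If $\psi_n-\phi=O(1/\lambda_n)$ locally uniformly and $\limsup\lambda_nD_n(z_0)<\log K(z_0)$, then $G_n\notin\mathcal C$ for large $n$.*

**Proof.** For large $n$, the function $G_n$ is bounded on closed subsectors and is $O(|z|^{-2})$ at infinity. It is therefore the Laplace transform of the continuous function

$$p_n(t)=\frac1{2\pi}\int_{\mathbb R}e^{t(x+\mathrm iy)}G_n(x+\mathrm iy)\,\mathrm dy,$$

where $x>0$ is arbitrary. Moreover, $G_n\in\mathcal C$ if and only if $p_n\ge0$.

To prove (i), choose $t_n>0$ with $p_n(t_n)<0$. Passing to a subsequence, we may assume that $s_n=\lambda_nt_n^{-\varepsilon_n}$ tends to some $s\in[0,\infty]$.

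*Step 1: $s<\infty$ is impossible.* In this case, $t_n\to\infty$. We move the contour to the rays $\arg z=\pm\omega$, where $\pi/2<\omega<\theta$. Since $\int_0^{\infty e^{\mathrm i\omega}}e^\zeta\,\mathrm d\zeta=-1$ is real,

$$\frac{t_np_n(t_n)}{s_n}=\frac1\pi\Im\int_0^{\infty e^{\mathrm i\omega}}e^\zeta\,\frac{G_n(\zeta/t_n)-1}{s_n}\,\mathrm d\zeta.$$

On the ray, $|\lambda_n\psi_n(\zeta/t_n)|\le Cs_n|\zeta|^{\varepsilon_n}$, and $\lambda_n\psi_n(\zeta/t_n)/s_n\to\zeta^\varepsilon$. As $\varepsilon<1$, dominated convergence applies. For $s=0$, the limit is $-1/\Gamma(-\varepsilon)>0$, by Hankel's formula. For $s>0$, it is $s^{-1}$ times the value at $1$ of the stable density with Laplace transform $e^{-sz^\varepsilon}$, which is positive. Either way, we contradict $p_n(t_n)<0$.

*Step 2: the real saddle point.* Now $s=\infty$. By (3.2), there is $x_n>0$ with $\lambda_n\psi_n'(x_n)=t_n$, and

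$$M_n:=\lambda_nw_n(x_n)\asymp t_nx_n.$$

If $x_n\ge1$, then $M_n=\lambda_n$. Otherwise $M_n=s_n(t_nx_n)^{\varepsilon_n}$, so $M_n^{1-\varepsilon_n}\asymp s_n$. In both cases, $M_n\to\infty$.

Put $\sigma_n^2=-\lambda_n\psi_n''(x_n)$. By (3.2), and by (3.3) with $y\to0$, we have $\sigma_n^2\asymp M_n/x_n^2$. The number $p_n(t_n)$ has the sign of

$$J_n=\frac{\sigma_n}{\sqrt{2\pi}}\int_{\mathbb R}\exp\big(\mathrm it_ny-\lambda_n[\psi_n(x_n+\mathrm iy)-\psi_n(x_n)]\big)\,\mathrm dy.$$

Substitute $y=v/\sigma_n$. The cubic Taylor remainder is $O(|v|^3M_n^{-1/2})$ for bounded $v$, so the integrand tends to $e^{-v^2/2}$. Wherever (3.3) holds, its modulus is at most

$$(1+y^2/x_n^2)^{-cM_n}\le(1+c'v^2)^{-1}.$$

We may assume that $x_n\to x_0\in[0,\infty]$. If no contact point has real part $x_0$, we can choose $U$ to miss the lines $\Re z=x_n$ for large $n$. Then $J_n\to1$, a contradiction. Hence there is a contact point $z_0=x_0+\mathrm iy_0$, which is unique by Lemma 5.

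*Step 3: the complex saddle points.* Choose $\eta<y_0/2$ so small that $-\Re\psi_n''\ge c$ on the segment $\Re z=x_n$, $|y-y_0|\le\eta$, for large $n$. By Step 2, the part of the line outside this segment and its conjugate contributes $1+o(1)$ to $J_n$.

Let $z_n=x_n+\mathrm iy_n$ minimize $D_n$ on the segment. Then $z_n\to z_0$, and $\psi_n'(z_n)$ is real. We substitute $y=y_n+v/\sqrt{\lambda_n}$ and use dominated convergence, with majorant $e^{-cv^2/2}$. The segment contributes

$$\frac{\sigma_n}{\sqrt{2\pi\lambda_n}}\,e^{\mathrm it_ny_n-\lambda_n[\psi_n(z_n)-\psi_n(x_n)]}\left(\int_{\mathbb R}e^{\mathrm i\xi_nv+\phi''(z_0)v^2/2}\,\mathrm dv+o(1)\right),\tag{4.1}$$

where $\xi_n=(t_n-\lambda_n\psi_n'(z_n))/\sqrt{\lambda_n}$ is real. The integral equals

$$\sqrt{2\pi}\,(-\phi''(z_0))^{-1/2}\exp\big(\xi_n^2/(2\phi''(z_0))\big),$$

and the last factor has modulus at most $1$. Since $\sigma_n^2/\lambda_n\to|\phi''(x_0)|$, adding the conjugate segment gives

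$$J_n\ge1+o(1)-(K(z_0)+o(1))\,e^{-\lambda_nD_n(z_n)}.$$

As $J_n<0$, this proves (i).

For (ii), we repeat Steps 2 and 3 with $x_n=x_0$ and $z_n=z_0$. We choose $t_n\in\lambda_n\phi'(x_0)+[0,2\pi/y_0]$ so that

$$e^{\mathrm it_ny_0-\lambda_n[\psi_n(z_0)-\psi_n(x_0)]}(-\phi''(z_0))^{-1/2}$$

is a negative real number. By the hypothesis and Lemma 5, both $t_n-\lambda_n\psi_n'(x_0)$ and $t_n-\lambda_n\psi_n'(z_0)$ are bounded. The linear terms therefore vanish in the limit and change the majorants only by bounded factors. In particular, (4.1) holds with $\xi_n=0$, and

$$J_n=1+o(1)-(K(z_0)+o(1))\,e^{-\lambda_nD_n(z_0)}.$$

This is negative for large $n$. $\square$

For the family (1.2), the same argument leads to an explicit criterion. Recall that $f_{\alpha,\beta}^\lambda$ is the Laplace transform of $t^{\mu-1}E^\lambda_{\beta,\mu}(-t^\beta)$, where $\mu=(\alpha+\beta)\lambda$ and

$$E^\lambda_{\beta,\mu}(z)=\sum_{k\ge0}\frac{\Gamma(\lambda+k)\,z^k}{\Gamma(\lambda)\,k!\,\Gamma(\mu+\beta k)}.$$

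**Theorem 2.** *For $\alpha>0$ and $1<\beta<2$, the following statements are equivalent:*

(i) *$f_{\alpha,\beta}^\lambda\in\mathcal C$ for some $\lambda>0$;*

(ii) *$f_{\alpha,\beta}^\lambda\in\mathcal C$ for all sufficiently large $\lambda$;*

(iii) *$\beta\theta<\arccos(\cos^\alpha\theta)+\arccos(\cos^{\alpha+\beta}\theta)$ for all $\theta\in\,]0,\pi/2[$.*

*They hold exactly for $\alpha>h(\beta)$, where $(\beta-1)^2/4\le h(\beta)<c(\beta)$.*

**Proof.** In this proof, $\phi=-\log f_{\alpha,\beta}$, and $D$ is formed from this function. Let $\theta_1,\theta_2$ be the two arccosines in (iii). For $z=re^{\mathrm i\theta}$ and $s=r^\beta$, the inequality $D(z)>0$ means that $|1+se^{\mathrm i\beta\theta}|>\cos\theta_1+s\cos\theta_2$. After squaring, it becomes

$$(\sin\theta_1-s\sin\theta_2)^2+2s\big(\cos\beta\theta-\cos(\theta_1+\theta_2)\big)>0.$$

This holds for all $s>0$ if and only if $\beta\theta<\theta_1+\theta_2$. Thus (iii) says that $D>0$ off the real axis. Since $f^\lambda_{\alpha,\beta}$ is the Laplace transform of a function, (i) implies (iii). Clearly, (ii) implies (i).

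Assume (iii). We claim that

$$D(z)\ge c\log(1+u^2),\qquad u=|y|/x.\tag{4.2}$$

For large $u$, this follows from $|1+z^\beta|\ge c(1+x^\beta)$. For bounded $u$ and small or large $x$, the function $\phi$ is a small perturbation of $\alpha\log z$ or $(\alpha+\beta)\log z$, and we use (3.4) as in Lemma 4. On the remaining compact set, we use $D>0$ and $\phi''<0$; the proof of Lemma 3(ii) applies unchanged.

Moreover, (3.2) holds with $w=1$. Step 2 of Lemma 6 therefore applies to arbitrary $t_n>0$, with $\psi_n=\phi$ and $M_n=\lambda_n$. It gives $J_n\to1$, which proves (ii).

By (4.2), the $\alpha$ satisfying (iii) form an open half-line $]h(\beta),\infty[$. Letting $\theta\to0$ in (iii) gives $\beta\le\sqrt\alpha+\sqrt{\alpha+\beta}$, that is, $\alpha\ge(\beta-1)^2/4$. The half-line contains $c(\beta)$, because $f_{c(\beta),\beta}\in\mathcal C$ and $c(\beta)>0$ by [2]. $\square$

Multiplication by a negative power of $x$ preserves $\mathcal C$, so we obtain the following.

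**Corollary 1.** *For $1<\beta<2$, let $\mu_\beta(\lambda)$ be the infimum of the $\mu>0$ such that $E_{\beta,\mu}^\lambda\ge0$ on $]-\infty,0]$. Then $\mu_\beta(\lambda)\ge(\beta+h(\beta))\lambda$ for all $\lambda>0$, and*

$$\lim_{\lambda\to\infty}\mu_\beta(\lambda)/\lambda=\beta+h(\beta).$$

***Remark 1.*** Corollary 1.4 of [15] gives $\beta\lambda+c(\beta)\le\mu_\beta(\lambda)\le3\beta\lambda/2$ for $\lambda\ge1$. For $\beta=3/2$, these bounds have slopes $1.5$ and $2.25$. Solving (iii) numerically gives a true slope of about $1.604$.

## 5. The Dagum family and the classes $\mathcal P_d$

We first show that an exponent of order $d$ always suffices. The argument is of Pólya type, as in [1, 7].

**Theorem 3.** *If $\beta>1$ and $\beta\gamma<1$, then $\overline N_d\le Cd$ for all $d$, where $C$ depends only on $\beta$ and $\gamma$.*

**Proof.** We claim that there is $C_0$ such that

$$(-1)^j(\rho^\lambda)^{(j)}(x)>0\qquad\text{for }x>0,\ 0\le j\le\lambda/C_0.\tag{5.1}$$

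Fix $x>0$ and write

$$(1+x)\phi'(x-(1+x)\zeta)=\sum_{j\ge0}a_j\zeta^j,\qquad\rho(x-(1+x)\zeta)^\lambda=\sum_{j\ge0}b_j\zeta^j.$$

By (3.2), $a_0\ge c$. We next show that $a_j\ge-C^j$ for $j\ge1$, with $C$ independent of $x$.

For small $r$, formula (3.1) continues $\phi'$ to $0<|z|\le r$, $|\arg z|\le\pi$, and $\phi'(z)\sim\varepsilon z^{\varepsilon-1}$ there as $z\to0$. So we may assume that $\kappa(s)=-\pi^{-1}\Im\phi'(se^{\mathrm i\pi})$ is positive on $]0,r]$. Cauchy's formula on the slit disc gives

$$\phi'(z)=\int_0^r\frac{\kappa(s)}{z+s}\,\mathrm ds+E(z),$$

with $E$ holomorphic for $|z|<r$. For $x\le r/2$, the integral contributes positively to $a_j$, and $E$ contributes at most $C^j$ in modulus. For $x\ge r/2$, Cauchy's inequalities and (3.2) give $|a_j|\le C^j$.

Choose $R>C$ with $\sum_{j\ge1}(C/R)^j\le c/2$. If $b_i\ge Rb_{i-1}>0$ for $1\le i\le j$, then

$$(j+1)b_{j+1}=\lambda\sum_{i=0}^ja_ib_{j-i}\ge\tfrac12\lambda c\,b_j.$$

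Hence $b_{j+1}\ge Rb_j$ as long as $j+1\le\lambda c/(2R)$. Since $b_0>0$, induction proves (5.1).

Now take $d$ odd, and take $a,p,k$ as in Lemma 2, with $a$ fixed so that $p>\varepsilon$. We apply (5.1) to $\tilde\rho=\rho(\beta/p,\gamma)$. By Williamson's theorem [17], a smooth function $f$ with $f(0+)=1$, $f(\infty)=0$ and $(-1)^jf^{(j)}\ge0$ for $j\le k+1$ is a scale mixture of $(1-v)_+^k$. So, for $\lambda\ge C_0(k+1)$, the function $\rho(u)^\lambda=\tilde\rho(u^p)^\lambda$ is a scale mixture of $(1-u^p)_+^k$, and it belongs to $\mathcal P_d$. For even $d$, we use $\mathcal P_{d+1}\subset\mathcal P_d$. $\square$

The next lemma computes the effect of a finite dimension on $\phi$.

**Lemma 7.** *Let $\beta>1$, let $\gamma$ range over a compact subset of $]0,1/\beta[$, and let $\theta<\pi/\beta$. There is $\kappa_0>0$ such that, whenever $\kappa=\lambda/d\le\kappa_0$,*

$$\mathbb E\rho(zS)^\lambda=e^{-\lambda\psi(z)},\qquad\psi(z)=\phi(z)-\kappa\,(z\phi'(z))^2+O\big((\kappa^2+d^{-1})w(z)\big),\tag{5.2}$$

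*uniformly for $|\arg z|<\theta$. Here $\psi$ is holomorphic, and real on $]0,\infty[$.*

**Proof.** For $d=\infty$, we have $\psi=\phi$. Otherwise, put

$$q(v)=e^v-1-v,\qquad H(v)=\phi(ze^v),\qquad Q=q+2\kappa H,\qquad I(m)=\int_{\mathbb R}e^{-mq(v)}\,\mathrm dv.$$

The expectation equals $I(m)^{-1}\int_{\mathbb R}e^{-mQ(v)}\,\mathrm dv$. Write $w=w(z)$. By (3.2), in a fixed narrow strip around $\mathbb R$,

$$|H'(v)|+|H''(v)|\le Cw\max(1,e^{\Re v}).$$

For small $\kappa$, the map $v\mapsto\log(1-2\kappa H'(v))$ is a contraction of a fixed small disc about $0$. Its fixed point $v_0$ is holomorphic in $z$, real for $z>0$, and satisfies $Q'(v_0)=0$. Since $v_0=-2\kappa H'(0)+O(\kappa^2w^2)$, Taylor's formula gives

$$Q(v_0)/(2\kappa)=\phi(z)-\kappa(z\phi'(z))^2+O(\kappa^2w).$$

We shift the line of integration to $v_0+\mathbb R$, which is allowed because $\Re H$ is bounded below in the strip. For real $u$,

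$$Q(v_0+u)-Q(v_0)=e^{v_0}q(u)+2\kappa\,[H(v_0+u)-H(v_0)-uH'(v_0)].$$

The bracket is $O(wq(u))$ for $u\ge0$, and $O(w\min(u^2,|u|))=O(wq(u))$ for $u\le0$. Thus the right-hand side differs from $q(u)$ by at most $\delta q(u)$, where $\delta=C\kappa w$. By convexity, $(1-\delta)q(u)\ge q((1-\delta)u)$. Hence

$$\left|e^{mQ(v_0)}\,\mathbb E\rho(zS)^\lambda-1\right|\le\frac{I((1-\delta)m)}{I(m)}-1\le\frac\delta{1-\delta}.$$

Taking logarithms and dividing by $\lambda=2\kappa m=\kappa d$ gives (5.2). $\square$

Fix $\beta\in\,]1,2[$, write $g=g(\beta)$, and let $Z,A,B,K$ be as in (3.6). For $z\in Z$, let $\Lambda_z(\gamma,d)$ be the positive root of

$$\frac{A(z)}d\,\Lambda^2=B(z)(\gamma-g)\,\Lambda+\log K(z),\tag{5.3}$$

where $d=\infty$ is allowed if $\gamma<g$. Put $\Lambda(\gamma,d)=\max_{z\in Z}\Lambda_z(\gamma,d)$.

**Theorem 4.** *Let $1<\beta<2$ be fixed. As $(\gamma,1/d)\to(g(\beta),0)$, with $d<\infty$ whenever $\gamma\ge g(\beta)$, the critical exponents of $\rho(\beta,\gamma)$ satisfy*

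$$\underline N_d\sim\overline N_d\sim\Lambda(\gamma,d).$$

**Proof.** Let $(\gamma_n,d_n)$ be such a sequence, and put $\Lambda_n=\Lambda(\gamma_n,d_n)$. By (5.3), $\Lambda_n\to\infty$ and $\Lambda_n/d_n\to0$. Let $\phi$ and $D$ refer to $\gamma=g$.

For any $\lambda_n\asymp\Lambda_n$, Lemma 7 provides functions $\psi_n$ that approximate $\phi$. By Lemma 1, $\rho(\beta,\gamma_n)^{\lambda_n}\in\mathcal P_{d_n}$ if and only if $G_n=e^{-\lambda_n\psi_n}\in\mathcal C$. At a contact point, Lemma 5 gives

$$\Re\big[(z\phi'(z))^2\big]-(x\phi'(x))^2=-A(z).$$

Since $1/d_n=o(\lambda_n/d_n)$, it follows from (5.2) that, whenever $z_n\to z_0\in Z$,

$$D_n(z_n)-D(z_n)=(A(z_0)+o(1))\frac{\lambda_n}{d_n}-(B(z_0)+o(1))(\gamma_n-g).$$

Let $\zeta_n\in Z$ also tend to $z_0$, and put

$$r_n=\lambda_n/\Lambda_{\zeta_n}(\gamma_n,d_n),\qquad X_n=A(\zeta_n)\Lambda_{\zeta_n}(\gamma_n,d_n)^2/d_n\ge0.$$

Using (5.3) to eliminate $\gamma_n-g$, we obtain

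$$\lambda_n[D_n(z_n)-D(z_n)]=r_nX_n\big[(1+o(1))r_n-1+o(1)\big]+(1+o(1))\,r_n\log K(z_0).\tag{5.4}$$

Fix $0<\delta<\frac12$. Call an exponent admissible if the corresponding power belongs to $\mathcal P_{d_n}$. Integer multiples of an admissible exponent are admissible.

Suppose that $\overline N_{d_n}>(1+\delta)\Lambda_n$ along a subsequence. Dividing an inadmissible exponent by an integer, we find an inadmissible $\lambda_n$ in $[(1+\delta)\Lambda_n,2(1+\delta)\Lambda_n]$. Take $z_n\to z_0$ from Lemma 6(i), and let $\zeta_n=z_0$. Then $r_n\ge1+\delta$ and $D(z_n)\ge0$, so (5.4) gives

$$\liminf\lambda_nD_n(z_n)\ge(1+\delta)\log K(z_0).$$

This contradicts Lemma 6(i).

Suppose next that $\underline N_{d_n}<(1-\delta)\Lambda_n$ along a subsequence. Taking an integer multiple, we find an admissible $\lambda_n$ in $[\Lambda_n/4,(1-\delta)\Lambda_n]$. Let $\zeta_n$ attain the maximum that defines $\Lambda_n$. We may assume that $\zeta_n\to z_0$, and we put $z_n=z_0$. Now $\frac14\le r_n\le1-\delta$, and $D_n(z_0)\ge0$ because $G_n\in\mathcal C$. By (5.4), the sequence $X_n$ is bounded and

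$$\limsup\lambda_nD_n(z_0)\le(1-\delta)\log K(z_0).$$

By (5.3), both $\lambda_n^2/d_n$ and $\lambda_n(\gamma_n-g)$ are then bounded. So (5.2) gives $\psi_n-\phi=O(1/\lambda_n)$ locally uniformly. Lemma 6(ii) now shows that $G_n\notin\mathcal C$ for large $n$, a contradiction. $\square$

The main result of the paper follows.

**Theorem 5.** *Let $\beta,\gamma>0$ and $\beta\gamma<1$. The following statements hold:*

(i) *if $\beta\le1$, or if $1<\beta<2$ and $\gamma<g(\beta)$, then $\overline N_\infty<\infty$, so all large powers of $\rho$ are completely monotonic;*

(ii) *if $1<\beta<2$ and $\gamma=g(\beta)$, then, as $d\to\infty$,*

$$\underline N_d\sim\overline N_d\sim C_\beta\sqrt d,\qquad C_\beta=\max_{z\in Z}\frac{\sqrt{\log K(z)}}{y\,\phi'(x)}\in\,]0,\infty[\,;$$

(iii) *if $1<\beta<2$ and $\gamma>g(\beta)$, or if $\beta\ge2$, then there are $c,C>0$ such that $cd\le\underline N_d\le\overline N_d\le Cd$ for all large $d$.*

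*In cases* (ii) *and* (iii)*, no power of $\rho$ is completely monotonic.*

**Proof.** For $\beta\le1$, we have seen that $\rho\in\mathcal L$. For $\gamma<g(\beta)$, we have $Z=\emptyset$, and (i) follows from Lemma 6(i) with $\psi_n=\phi$. Statement (ii) is Theorem 4 with $\gamma=g(\beta)$. The upper bound in (iii) is Theorem 3.

For the lower bound, Theorem 1 and Lemma 3(i) provide a point $z\in\Sigma$ with $x>0$ and $D(z)<0$. By Lemma 7, there is $c>0$ such that $\Re\psi(z)<\psi(x)$ for all large $d$ and all $\lambda\le cd$. The function $G(z)=\mathbb E\rho(zS)^\lambda$ then satisfies $|G(z)|>G(x)$. Hence $G\notin\mathcal C$, and $\rho^\lambda\notin\mathcal P_d$ by Lemma 1.

The last assertion follows from $\underline N_\infty\ge\underline N_d\to\infty$. $\square$

***Remark 2.*** Theorem 4 with $d=\infty$ gives

$$\underline N_\infty\sim\overline N_\infty\sim\frac1{g(\beta)-\gamma}\,\max_Z\frac{\log K}B\qquad\text{as }\gamma\uparrow g(\beta).$$

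Thus region (i) contains Dagum functions for which the first completely monotonic power is arbitrarily high. On the other side of the curve, a diagonal argument shows that $\liminf_d\underline N_d/d$ and $\limsup_d\overline N_d/d$ are both asymptotic to $(\gamma-g(\beta))\max_ZB/A$ as $\gamma\downarrow g(\beta)$.

## 6. Comparisons between models and some conclusions

For the generalized Cauchy function $(1+x^\theta)^{-\eta}$, with $0<\theta\le1$ and $\eta>0$, every power is permissible in every dimension. For the triangular function $(1-\|\mathbf x\|)_+$, the exponent must grow linearly with $d$. The Dagum family contains both kinds of behavior, separated by a curve on which the exponent grows like $\sqrt d$.

The square root has a simple origin. At a contact point, the inverse Laplace transform of $\rho^\lambda$ receives an oscillating contribution that is $K\ge2$ times as large as the positive one, however large $\lambda$ may be. Working in dimension $d$ damps this ratio by the factor $\exp(-A\lambda^2/d)$, so positivity returns when $A\lambda^2/d$ exceeds $\log K$.

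Theorem 5 also has a distributional reading. The function $\rho^n$ is the survival function of the minimum of $n$ independent Dagum variables. For $1<\beta<2$ and $\beta\gamma<1$, this minimum is a mixture of exponential variables for all large $n$ if $\gamma<g(\beta)$, and for no $n$ otherwise.

Several questions remain. We have not shown that $\underline N_d=\overline N_d$, that there is only one contact point on the critical curve for each $\beta$, or that $\overline N_d/d$ converges in case (iii). On the boundary $\beta\gamma=1$, $\beta>1$, Lemma 3 shows that no power is completely monotonic, but we have not determined the exponents in finite dimensions.

## References

[1] Askey, R. (1973). Radial characteristic functions. Technical Report 1262, Mathematics Research Center, Univ. Wisconsin–Madison.

[2] Berg, C., Mateu, J. and Porcu, E. (2008). The Dagum family of isotropic correlation functions. *Bernoulli* **14** 1134–1149. arXiv:0705.0456.

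[3] Bergweiler, W. and Eremenko, A. (2015). Distribution of zeros of polynomials with positive coefficients. *Ann. Acad. Sci. Fenn. Math.* **40** 375–383.

[4] Bergweiler, W., Eremenko, A. and Sokal, A. (2014). Roots of polynomials with positive coefficients. Preprint.

[5] De Angelis, V. (2003). Asymptotic expansions and positivity of coefficients for large powers of analytic functions. *Int. J. Math. Math. Sci.* **16** 1003–1025.

[6] Faouzi, T., Porcu, E., Kondrashuk, I. and Malyarenko, A. (2021). A deep look into the Dagum family of isotropic covariance functions. arXiv:2106.14353.

[7] Gneiting, T. (2001). Criteria of Pólya type for radial positive definite functions. *Proc. Amer. Math. Soc.* **129** 2309–2318.

[8] Gneiting, T., Konis, K. and Richards, D. (2001). Experimental approaches to Kuttner's problem. *Experiment. Math.* **10** 117–124.

[9] Golubov, B.I. (1981). On Abel–Poisson type and Riesz means. *Anal. Math.* **7** 161–184.

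[10] Linnik, Yu.V. and Ostrovskii, I.V. (1977). *Decomposition of Random Variables and Vectors*. Providence, RI: Amer. Math. Soc.

[11] Michelen, M. and Sahasrabudhe, J. (2020). A characterization of polynomials whose high powers have non-negative coefficients. *Discrete Analysis*. arXiv:1910.06890.

[12] Porcu, E., Mateu, J., Zini, A. and Pini, R. (2007). Modelling spatio-temporal data: A new variogram and covariance structure proposal. *Statist. Probab. Lett.* **77** 83–89.

[13] Schilling, R.L., Song, R. and Vondraček, Z. (2010). *Bernstein Functions: Theory and Applications*. Berlin: de Gruyter.

[14] Schoenberg, I.J. (1938). Metric spaces and completely monotone functions. *Ann. of Math.* **39** 811–841.

[15] Wang, M. (2024). Moments of Gamma type and three-parametric Mittag-Leffler function. arXiv:2410.19330.

[16] Watson, G.N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge: Cambridge Univ. Press.

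[17] Williamson, R.E. (1956). Multiply monotone functions and their Laplace transforms. *Duke Math. J.* **23** 189–207.
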